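# Barcodes, circles and the small eigenvalues of the block BDDC/FETI-DP preconditioner for Biot's model in two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the lower end of the spectrum of the block BDDC/FETI-DP method of Chu, Pavarino and Zampini for the three-field Biot model, when the coefficients jump arbitrarily between subdomains. We assume a simply connected polygon with connected or empty traction boundary, Poisson ratios in $[1/4,1/2)$, storage coefficient $\alpha^2/\lambda$, and primal vertex constraints. The coefficients define a persistence barcode, computed from a lifting problem for paraboloids. We prove that the small eigenvalues are the birth-to-death ratios of its bars, up to a factor $1+\log(H/h)$ and constants that depend on the partition but not on $h$ or the coefficients. This characterizes the orderings of the shear moduli for which the smallest eigenvalue stays away from zero. The criterion is not topological: it can depend on whether four cross points lie on a circle. For two materials with a common Poisson ratio, under a mild condition at the traction boundary, we find the exact order of every small eigenvalue. For an $n\times n$ checkerboard with continuous total pressure, the $k$th eigenvalue, $k\le n(n-1)/2$, is of order $kh^2$ in the incompressible high-contrast limit, uniformly in $n$.

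## 1. Introduction

Three-field formulations of Biot's model add a total pressure to the displacement and the fluid pressure, and remain stable as the solid becomes incompressible [11, 18]. Chu, Pavarino and Zampini [5] reduce such a discretization to a positive definite interface system $G$ and precondition it with a block BDDC/FETI-DP operator $M^{-1}$. Their method extends those of [13, 21] for Stokes flow and [22] for elasticity. They bound its condition number by $C(1+\log(H/h))^2$.

Two of their experiments produce nearly the same number. On a checkerboard with Poisson ratio $0.49$, the smallest eigenvalue levels off at $0.0296$ as the jump in Young's modulus grows [5, Table 4], which is taken as evidence of robustness. For a homogeneous, fully clamped body with the same Poisson ratio, the smallest eigenvalue is $0.0313$, and it tends to zero in the incompressible limit [5, Table 5]. This suggests that stiff subdomains can confine a soft one as a clamped boundary does. Yet the stiff squares of a checkerboard touch only at corners, about which they can rotate. We therefore ask: *which arrangements of subdomains trap a pressure, and what eigenvalue does each trapped pressure produce?*

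The closest earlier results concern the viscosity-weighted mass matrix preconditioner for Stokes flow. Olshanskii and Reusken [17] proved that it is robust for two subdomains. Coefficient-dependent bounds were given in [8], and its deterioration for many inclusions was documented in [19]. The sharp inf-sup constant of a periodically perforated domain was found in [23]. For scalar diffusion, the relation between small eigenvalues and connected components of the coefficient is well known; see [7] and, recently, [6]. We know of no result giving the number and sizes of the small pressure eigenvalues for general coefficient patterns with cross points.

We answer the question in two dimensions, under the assumptions of Section 2 and with vertex constraints.

- For arbitrary coefficients on a fixed partition, a barcode gives all small eigenvalues up to one logarithm (Theorem 6.1). A necessary and sufficient condition for robustness of the smallest eigenvalue follows (Corollary 6.2).
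- For two materials on a fixed partition, with a common Poisson ratio and a condition at the traction boundary, the small eigenvalues form three families whose orders we determine exactly (Theorem 6.3). Moving one cross point off a circle can remove a small eigenvalue (Example 6.4).
- For the checkerboard, we give estimates that are uniform in the number of subdomains (Theorem 6.5). With continuous total pressure, the condition number can grow like $h^{-2}$ or faster.

Theorem 4.3 transfers the results to edge-average constraints, and they also apply to the weighted mass matrix preconditioner.

Several ideas come from elsewhere. The splitting into subdomain means is classical [4]. Our lifting adapts Maxwell's correspondence between self-stresses and polyhedra [16]. The circle condition reflects the fact that cyclic polygons are critical points of the area when the side lengths are fixed [10]. Square roots of the contrast are familiar from checkerboard composites [1, 9]. Barcodes [24] are known to govern the small eigenvalues of Witten Laplacians [12].

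Sections 2 and 3 describe the discretization and the preconditioner. Section 4 reduces the eigenvalue problem to one unknown per subdomain, and Section 5 characterizes trapped pressures. Section 6 contains the main estimates, and Section 7 compares them with the experiments of [5].

## 2. Mixed finite element discretization

Let $\Omega\subset\mathbb R^2$ be a simply connected polygon. Let $\mathcal T_H$ be a conforming, shape-regular, quasi-uniform partition into $N\ge2$ triangles or convex quadrilaterals $\Omega_i$, called *cells*. Edges and vertices are those of $\mathcal T_H$, and $i\sim j$ means that two cells share a vertex. The displacement is clamped on a nonempty union $\Gamma_d$ of closed boundary edges. The other closed boundary edges form the traction boundary $\Gamma_t$, which we assume to be connected or empty.

The coefficients are constant in each cell, with
$$\lambda_i\ge\mu_i>0,\qquad \alpha_i>0,\qquad \kappa_i>0 .$$
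The first condition says that the Poisson ratio is at least $1/4$. As in [5], the storage coefficient is $\alpha_i^2/\lambda_i$.

Let $\mathcal T_h$ be a shape-regular, quasi-uniform triangulation refining $\mathcal T_H$, and put $L=1+\log(H/h)$. The displacement space $\mathbf V$ consists of $P_1\text{ iso }P_2$ or $P_2$ elements. The fluid pressure space $Q$ consists of continuous $P_1$ elements. The total pressure space $W$ consists either of continuous $P_1$ elements, in which case we set $\chi=1$, or of $P_0$ elements, in which case $\chi=0$. We assume that $(\mathbf V,W)$ is uniformly inf-sup stable on each cell, for zero boundary values and zero-mean pressures. This holds under the usual mesh conditions [3].

The constants $c,C$, and those implied by $\simeq$, depend only on the mesh regularity and this local inf-sup constant. The constants $c_{\mathcal T},C_{\mathcal T}$, and those implied by $\simeq_{\mathcal T}$, may also depend on $\mathcal T_H$ and $\Gamma_d$. No constant depends on $h$ or on the coefficients.

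Define
$$a(\mathbf u,\mathbf v)=\sum_i2\mu_i(\epsilon(\mathbf u),\epsilon(\mathbf v))_{\Omega_i},\qquad b(\mathbf v,\xi)=-\sum_i(\operatorname{div}\mathbf v,\xi)_{\Omega_i},$$
$$\|\xi\|_\mu^2=\sum_i\mu_i^{-1}\|\xi\|_{\Omega_i}^2,\qquad \|\xi\|_\lambda^2=\sum_i\lambda_i^{-1}\|\xi\|_{\Omega_i}^2,$$
$$e(p)=\sum_i\Big(\kappa_i\|\nabla p\|^2_{\Omega_i}+\frac{2\alpha_i^2}{\lambda_i}\|p\|^2_{\Omega_i}\Big),\qquad 
\mathcal C(\xi,p)=\|\xi\|_\lambda^2-2\sum_i\frac{\alpha_i}{\lambda_i}(\xi,p)_{\Omega_i}+e(p).$$
The discrete Biot matrix represents the form $a(\mathbf u,\mathbf u)+2b(\mathbf u,\xi)-\mathcal C(\xi,p)$. The Cauchy–Schwarz inequality gives, for cellwise $H^1$ fields $\mathbf v$,
$$|b(\mathbf v,\xi)|\le\|\xi\|_\mu\,a(\mathbf v,\mathbf v)^{1/2},\qquad \|\xi\|_\lambda^2+e(p)\le4\,\mathcal C(\xi,p).\tag{2.1}$$

For $\xi\in L^2(\Omega)$, let
$$|\xi|_B=\sup_{\mathbf v\in\mathbf V}\frac{b(\mathbf v,\xi)}{a(\mathbf v,\mathbf v)^{1/2}},\qquad \mathcal D(\xi)=|\xi|_B^2+\|\xi\|_\lambda^2\le2\|\xi\|_\mu^2 .$$
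We identify $q\in\mathbb R^N$ with a cellwise constant function, write $|q|$ for its Euclidean norm, and write $\bar\xi$ for the cell means of $\xi$. Summing the local inf-sup conditions with weights $\mu_i^{-1}$ gives
$$\|\xi-\bar\xi\|_\mu\le C|\xi|_B\qquad\forall\xi\in W.\tag{2.2}$$

For an edge $E\not\subset\Gamma_d$ with unit normal $\mathbf n_E$, interpolation of the quadratic edge bubble gives a field $\mathbf w_E\in\mathbf V$. It is supported in the cells containing $E$, vanishes on all other edges, and satisfies $\int_E\mathbf w_E\cdot\mathbf n_E=H$ and $\|\nabla\mathbf w_E\|\le C$. The supports have bounded overlap. Testing with combinations of these bubbles gives
$$\sum_{E=\partial\Omega_i\cap\partial\Omega_j}\frac{H^2(q_i-q_j)^2}{\max\{\mu_i,\mu_j\}}+\sum_{E\subset\partial\Omega_i\cap\Gamma_t}\frac{H^2q_i^2}{\mu_i}\le C|q|_B^2\qquad\forall q\in\mathbb R^N.\tag{2.3}$$

## 3. The reduced system and its preconditioner

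### 3.1. Reduced system

Let $\widetilde{\mathbf V}\supset\mathbf V$ be the space of cellwise finite element displacements whose primal variables are continuous. The primal variables are the values at the interface vertices, possibly together with the means of both components over each interface edge. The form $a$ is positive definite on $\widetilde{\mathbf V}$. The jump operator $B_\Delta$ has kernel $\mathbf V$, and its range is the multiplier space $\Lambda$.

Given $(\xi,p,\lambda_\Delta)\in W\times Q\times\Lambda$, define $\mathbf u\in\widetilde{\mathbf V}$ and $\mathcal G$ by
$$a(\mathbf u,\mathbf v)=b(\mathbf v,\xi)+\lambda_\Delta^TB_\Delta\mathbf v\quad\forall\mathbf v\in\widetilde{\mathbf V},\qquad \mathcal G=a(\mathbf u,\mathbf u)+\mathcal C(\xi,p).\tag{3.1}$$
The matrix $G$ of [5] is the Schur complement on $x=(\xi_\Gamma,p_\Gamma,\lambda_\Delta)$, taken with the sign that makes it positive definite. The variable $\xi_\Gamma$ is absent if $\chi=0$. Eliminating first the displacement and then the interior pressures shows that $x^TGx$ is the minimum of $\mathcal G$ over all extensions $(\xi,p)$ of $(\xi_\Gamma,p_\Gamma)$. Testing (3.1) with $\mathbf v\in\mathbf V$ and using (2.1), we find
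$$\mathcal D(\xi)+e(p)\le4\mathcal G.\tag{3.2}$$

### 3.2. The three sub-solvers

The preconditioner is $M^{-1}=\operatorname{diag}(M_\xi^{-1},M_p^{-1},M_\lambda^{-1})$.

The total pressure block is $M_\xi^{-1}=\sum_i\mu_iR_i^TD_iS_i^{-1}D_iR_i$. Here $R_i$ restricts to the interface nodes of $\Omega_i$, and $S_i$ is the Schur complement of the local mass matrix. The diagonal matrix $D_i$ has entries $\mu_i^{-1}/\sum_j\mu_j^{-1}$, the sum running over the cells containing the node.

The block $M_p^{-1}$ is a BDDC preconditioner for $e$. We use only the standard BDDC lower bound [15]: $p_\Gamma^TM_pp_\Gamma\le e(p)$ for every extension $p$ of $p_\Gamma$.

The block $M_\lambda^{-1}$ is the Dirichlet preconditioner. For $g\in\Lambda$, distribute the jump $g$ over the two sides of each edge, giving side $i$ the usual weight $\mu_j/(\mu_i+\mu_j)$. Let $\mathbf v_g\in\widetilde{\mathbf V}$ be the extension of these values that has minimal energy and zero primal variables. Then $B_\Delta\mathbf v_g=g$ and $g^TM_\lambda^{-1}g=a(\mathbf v_g,\mathbf v_g)$, so that
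$$\lambda_\Delta^TM_\lambda\lambda_\Delta=\sup_{g\in\Lambda}\frac{(\lambda_\Delta^Tg)^2}{a(\mathbf v_g,\mathbf v_g)}.\tag{3.3}$$

### 3.3. Preliminary results

For quadratic forms $\mathcal A>0$ and $\mathcal B\ge0$, let $\sigma_k(\mathcal A,\mathcal B)$ be the minimum of $1$ and the $k$th smallest eigenvalue of $\mathcal A$ relative to $\mathcal B$. It equals $1$ if there is no finite $k$th eigenvalue. Our subject is
$$\sigma_k:=\sigma_k(G,M)=\min\{1,\operatorname{eig}_k(M^{-1}G)\}.$$
If there is an interface fluid pressure unknown, the vectors $(0,p_\Gamma,0)$ and (3.2) show that the largest eigenvalue is at least $1/4$. Hence $\operatorname{cond}(M^{-1}G)\ge1/(4\sigma_1)$.

**Lemma 3.1.** *Suppose that a linear map $R$ and a constant $C_0\ge1$ satisfy*
$$\mathcal A_2(Rx)\le C_0\mathcal A_1(x),\qquad \mathcal B_1(x)\le C_0\big(\mathcal B_2(Rx)+\mathcal A_1(x)\big)\qquad\forall x.$$
*Then $\sigma_k(\mathcal A_2,\mathcal B_2)\le(C_0^2+C_0)\,\sigma_k(\mathcal A_1,\mathcal B_1)$ for every $k$.*

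*Proof.* Let $\sigma=\sigma_k(\mathcal A_2,\mathcal B_2)$. Then $\sigma\mathcal B_2\le\mathcal A_2$ on a subspace of codimension less than $k$. Its preimage under $R$ also has codimension less than $k$, and there $\sigma\mathcal B_1\le(C_0^2+C_0)\mathcal A_1$. The min-max principle concludes the proof. ∎

## 4. Reduction to one pressure per subdomain

On $\mathbb R^N$, define
$$\mathcal E(q)=|q|_B^2+\|q\|_\lambda^2+\chi h^2\sum_{i\sim j}\frac{(q_i-q_j)^2}{\max\{\mu_i,\mu_j\}}.\tag{4.1}$$
The last term is the cost of continuity of the total pressure at the vertices. Note that $\mathcal E(q)\le C\|q\|_\mu^2$.

**Lemma 4.1.** *For $\xi\in W$ we have $\mathcal E(\bar\xi)\le C\mathcal D(\xi)$. Moreover, there is a linear map $J:\mathbb R^N\to W$ with*
$$\|Jq-q\|_\mu^2+\mathcal D(Jq)\le C\mathcal E(q).$$

*Proof.* By (2.2), $\mathcal D(\bar\xi)\le C\mathcal D(\xi)$. If $\chi=0$, take $Jq=q$, and the proof is complete.

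Let $\chi=1$. Comparing $\bar\xi_i$ and $\bar\xi_j$ with the value of $\xi$ at a common vertex, an inverse inequality gives
$$h^2(\bar\xi_i-\bar\xi_j)^2\le C\|\xi-\bar\xi\|^2_{\Omega_i\cup\Omega_j}.$$
Together with (2.2), this proves the first claim.

At each node, let $Jq$ take the value $q_j$ of a cell that contains the node and has the smallest $\mu_j$. Then $\|Jq-q\|_\mu^2$ is bounded by a sum of terms $Ch^2(q_i-q_j)^2/\max\{\mu_i,\mu_j\}$, one for each interface node of each cell. The vertex terms occur in (4.1). There are at most $CH/h$ terms per edge, and (2.3) controls them. Finally, $\mathcal D(Jq)\le2\mathcal D(q)+4\|Jq-q\|_\mu^2$. ∎

Set $\omega=1$ for vertex constraints, and $\omega=\chi h/H$ for vertex and edge-average constraints.

**Lemma 4.2.** *If $(\xi,p,\lambda_\Delta)$ has interface vector $x$, then*
$$x^TMx+\mathcal G\simeq\omega\|\bar\xi\|_\mu^2+\mathcal G.$$

*Proof.* By (2.2), (3.2) and Lemma 4.1,
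$$\|\xi-\bar\xi\|_\mu^2+|\bar\xi|_B^2+p_\Gamma^TM_pp_\Gamma\le C\mathcal G.\tag{4.2}$$

Suppose that $\chi=1$. Since $S_i\simeq h^2I$, the matrix $M_\xi^{-1}$ is equivalent to the diagonal matrix with entries $h^{-2}/\sum_j\mu_j^{-1}$. Thus
$$\xi_\Gamma^TM_\xi\xi_\Gamma\simeq\sum_i\mu_i^{-1}h^2\sum_z\xi(z)^2,$$
where $z$ runs over the interface nodes of $\Omega_i$. Evaluated at $\xi-\bar\xi$, this form is at most $C\mathcal G$. Evaluated at $\bar\xi$, it is equivalent to $(h/H)\|\bar\xi\|_\mu^2$. Therefore
$$\xi_\Gamma^TM_\xi\xi_\Gamma+\mathcal G\simeq(h/H)\|\bar\xi\|_\mu^2+\mathcal G.$$

For the multiplier, (3.1) gives $\lambda_\Delta^Tg=a(\mathbf u,\mathbf v_g)-b(\mathbf v_g,\xi)$. Hence, by (3.3) and (4.2),
$$\lambda_\Delta^TM_\lambda\lambda_\Delta\le C(\|\bar\xi\|_\mu^2+\mathcal G).$$
With edge averages, $\mathbf v_g$ has no flux through the interface edges. Only cells with an edge in $\Gamma_t$ then contribute to $b(\mathbf v_g,\bar\xi)$, and (2.3) improves the bound to $C\mathcal G$.

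It remains to prove the reverse bound for vertex constraints. Choose an interface edge $E_i$ of each cell. Define $\mathbf w\in\widetilde{\mathbf V}$ by $\mathbf w=c_i\mathbf w_{E_i}$ on $\Omega_i$, with the normal pointing outward and $c_i=-H\bar\xi_i/\mu_i$. Then
$$m:=b(\mathbf w,\bar\xi)=\sum_i\mu_ic_i^2\simeq\|\bar\xi\|_\mu^2,\qquad a(\mathbf w,\mathbf w)\le Cm.$$
Let $g=B_\Delta\mathbf w$. On side $i$ of the edge $E$ between cells $i$ and $j$, the trace of $\mathbf v_g$ is a multiple of $\mathbf w_E$, with a coefficient of modulus at most $(|c_i|+|c_j|)\mu_j/(\mu_i+\mu_j)$. Since $\mu_i\mu_j^2/(\mu_i+\mu_j)^2\le\min\{\mu_i,\mu_j\}$, minimality gives $a(\mathbf v_g,\mathbf v_g)\le Cm$. Consequently,
$$m=a(\mathbf u,\mathbf w)-b(\mathbf w,\xi-\bar\xi)-\lambda_\Delta^Tg\le Cm^{1/2}\big(\mathcal G+\lambda_\Delta^TM_\lambda\lambda_\Delta\big)^{1/2}.\qquad∎$$

**Theorem 4.3.** *For every $k$, $\ \sigma_k\simeq\sigma_k(\mathcal E,\omega\|\cdot\|_\mu^2)$.*

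*Proof.* We apply Lemma 3.1 twice. First map $x$ to $\bar\xi$, where $(\xi,p)$ is the extension minimizing $\mathcal G$. The two hypotheses follow from (3.2) and Lemmas 4.1 and 4.2.

Conversely, given $q$, take $\xi=Jq$ and $p=0$. Let $\mathbf u\in\mathbf V$ solve $a(\mathbf u,\mathbf v)=b(\mathbf v,\xi)$ for all $\mathbf v\in\mathbf V$. Since $\mathbf V=\ker B_\Delta$, a unique $\lambda_\Delta$ satisfies (3.1). The resulting interface vector satisfies $x^TGx\le\mathcal G=\mathcal D(Jq)\le C\mathcal E(q)$. Lemmas 4.1 and 4.2 give $\omega\|q\|_\mu^2\le C(x^TMx+\mathcal E(q))$. ∎

From now on we use vertex constraints, the default two-dimensional choice in [5]. If $\chi=1$, adding edge averages replaces $\sigma_k$ by $\min\{1,(H/h)\sigma_k\}$, up to constants. If $\chi=0$, it gives $\sigma_1\ge c$, which is the familiar effect of no-net-flux constraints [14].

The maps $\xi\mapsto\bar\xi$ and $J$ also give $\sigma_k\simeq\sigma_k(\mathcal D,\|\cdot\|_\mu^2)$, with both forms taken on $W$. Thus the estimates below also hold for the weighted mass matrix preconditioner of the total pressure Schur complement.

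**Remark 4.4.** Let $\Pi$ project $\mathbb R^N$ onto a subspace $P$, and suppose that $\|q-\Pi q\|_\mu^2\le C_0\mathcal E(q)$. Apply Lemma 3.1 to $\Pi$ and to the inclusion of $P$. It follows that the forms in Theorem 4.3 may be restricted to $P$, at the price of constants depending on $C_0$.

## 5. Trapped pressures

Let $S\subset\{1,\dots,N\}$. We call the cells in $S$ *soft* and the others *stiff*. We regard $\Gamma_t$ as an additional soft cell with index $0$, and put $q_0=0$ and $\phi_0=0$.

**Definition 5.1.** A vector $q\in\mathbb R^N$ is *$S$-trapped* if there are polynomials
$$\phi_i(x)=\tfrac12q_i|x|^2+(\text{an affine function}),\qquad i\in S,$$
such that, for all $i,j\in S\cup\{0\}$:

- $\phi_i$ and $\phi_j$ are the same polynomial if the two cells share an edge;
- $\phi_i(z)=\phi_j(z)$ if the two cells share the vertex $z$.

We call $(\phi_i)$ a *lift* of $q$. The $S$-trapped vectors form a subspace $\mathcal P(S)$.

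The entries $q_j$ with $j\notin S$ are unconstrained, and $\mathcal P(S)$ shrinks as $S$ grows. The next two lemmas show that the trapped pressures are exactly those that do no work on any motion keeping the stiff cells rigid.

Write $\nabla^\perp\phi=(\partial_2\phi,-\partial_1\phi)$, and let $\partial_t$ be the counterclockwise tangential derivative. If $\phi$ has Hessian $q_KI$ on a polygon $K$, then $\partial_t\nabla^\perp\phi=q_K\mathbf n$ on $\partial K$. Hence
$$q_K\int_K\operatorname{div}\mathbf v=-\int_{\partial K}\nabla^\perp\phi\cdot\partial_t\mathbf v.\tag{5.1}$$

**Lemma 5.2.** *Let $q$ have the lift $(\phi_i)$, and put $\Phi_j=H^{-1}\max_{i\in S,\,i\sim j}\|\phi_i\|_{L^\infty(\Omega_i)}$, with $\Phi_j=0$ if there is no such $i$. Then*
$$\Big|\sum_{i\in S}q_i\int_{\Omega_i}\operatorname{div}\mathbf v\Big|\le\sum_{j\notin S}CL^{1/2}\Phi_j\|\epsilon(\mathbf v)\|_{\Omega_j}\qquad\forall\mathbf v\in\mathbf V.\tag{5.2}$$
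*If $q_i=q_j$ whenever $i,j\in S\cup\{0\}$ share a vertex, then $q$ is trapped and $CL^{1/2}\Phi_j$ can be replaced by $C_{\mathcal T}|q|$.*

*Proof.* Give each vertex the common value of the lifts at that vertex, or zero if it belongs to no soft cell. Attach a polynomial $\phi_E$ to each edge as follows. If $E$ belongs to a soft cell $i\in S\cup\{0\}$, take $\phi_E=\phi_i$. Otherwise, take the affine function that interpolates the two vertex values and is constant in the normal direction. For every cell, define
$$\Lambda_j(\mathbf v)=-\sum_{E\subset\partial\Omega_j}\int_E\nabla^\perp\phi_E\cdot\partial_t\mathbf v .$$
Interior edges cancel in $\sum_j\Lambda_j(\mathbf v)$, while $\phi_E=0$ on $\Gamma_t$ and $\mathbf v=0$ on $\Gamma_d$. So this sum vanishes, and (5.1) gives
$$\sum_{i\in S}q_i\int_{\Omega_i}\operatorname{div}\mathbf v=-\sum_{j\notin S}\Lambda_j(\mathbf v).$$

If $\mathbf r$ is a rigid motion with rotation $\vartheta$, then $\Lambda_j(\mathbf r)=\vartheta\sum_E\int_E\partial_t\phi_E=0$, because the vertex values match. Integration by parts on each edge therefore gives
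$$|\Lambda_j(\mathbf v)|\le C\Phi_j\inf_{\mathbf r}\|\mathbf v-\mathbf r\|_{L^\infty(\Omega_j)}.$$
Now (5.2) follows from Korn's inequality and the discrete Sobolev inequality [20, Chapter 4],
$$\|w\|^2_{L^\infty(\Omega_j)}\le CL\big(\|\nabla w\|_{\Omega_j}^2+H^{-2}\|w\|_{\Omega_j}^2\big).$$

Under the second hypothesis, $q$ is constant on each connected component of the closed soft set, including $\Gamma_t$. Fixed cutoff functions give a smooth $\phi$ that equals $q_i|x|^2/2$ near each soft cell. Use $\phi_E=\phi$ on all edges. Integration by parts then produces no vertex terms:
$$\Lambda_j(\mathbf v)=\int_{\partial\Omega_j}\partial_t\nabla^\perp\phi\cdot\mathbf v.\tag{5.3}$$
The trace inequality now replaces the discrete Sobolev inequality. ∎

A lift can be chosen linearly in $q\in\mathcal P(S)$, so we may always assume $\Phi_j\le C_{\mathcal T}|q|$.

**Lemma 5.3.** *If $\mu_i\le s$ for all $i\in S$, then*
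$$\operatorname{dist}(q,\mathcal P(S))^2\le C_{\mathcal T}\,s\,|q|_B^2\qquad\forall q\in\mathbb R^N.$$

*Proof.* Split each quadrilateral cell into two triangles. Call the sides of the triangles in stiff cells *rods*. Let $\mathbf U$ be the space of continuous piecewise linear fields on this coarse triangulation that vanish on $\Gamma_d$. Let $\ell_e(\mathbf v)=\int_e\mathbf t\cdot\partial_t\mathbf v$ be the elongation of a side $e$, and let $\mathbf U_0\subset\mathbf U$ be the subspace on which all rods have zero elongation. Its elements are rigid on each stiff cell. Consider the conditions

1. $q_i=q_j$ if $i,j\in S\cup\{0\}$ share an edge;
2. $b(\mathbf v,q)=0$ for all $\mathbf v$ in a fixed basis of $\mathbf U_0$.

Each condition has the form $b(\mathbf v_h,q)=0$, where the functional is independent of $h$, the field $\mathbf v_h\in\mathbf V$ is rigid on the stiff cells, and $\|\nabla\mathbf v_h\|\le C_{\mathcal T}$. For condition 1, use an edge bubble. For condition 2, use the nodal interpolant, which equals $\mathbf v$ on all cell boundaries.

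These fields satisfy $a(\mathbf v_h,\mathbf v_h)\le C_{\mathcal T}s$, so each functional is bounded by $C_{\mathcal T}s^{1/2}|q|_B$. It therefore suffices to prove that conditions 1 and 2 imply $q\in\mathcal P(S)$.

*A self-stress.* Put $q_K=q_i$ on the triangles $K$ of a soft cell $i$, and $q_K=0$ otherwise. By condition 2 and linear algebra, there are numbers $\tau_e$, zero unless $e$ is a rod, such that
$$\sum_Kq_K\int_K\operatorname{div}\mathbf v+\sum_e\tau_e\ell_e(\mathbf v)=0\qquad\forall\mathbf v\in\mathbf U.$$
Let $\psi_K$ be the polynomial with Hessian $I$ that vanishes at the three vertices of $K$. Its outward normal derivative on a side $e$ is a constant $c_{K,e}$. We have $\nabla^\perp\psi_K=(\partial_t\psi_K)\mathbf n-c_{K,e}\mathbf t$ on $e$, and $\int_e\partial_t\psi_K=0$. So (5.1) gives $\int_K\operatorname{div}\mathbf v=\sum_ec_{K,e}\ell_e(\mathbf v)$ for linear $\mathbf v$.

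Thus the numbers
$$f_e=\tau_e+\sum_{K\supset e}q_Kc_{K,e}$$
satisfy $\sum_ef_e\ell_e(\mathbf v)=0$ on $\mathbf U$. Equivalently, at every vertex $z\notin\Gamma_d$,
$$\sum_{e\ni z}f_e\mathbf t_{e,z}=0,\tag{5.4}$$
where $\mathbf t_{e,z}$ is the unit vector pointing from $z$ along $e$.

*The lift.* We now use Maxwell's construction. If $\Gamma_t\ne\emptyset$, attach one exterior face along it, with $q_K=0$. The faces form a topological disc whose interior sides and interior vertices are those not contained in $\Gamma_d$. We seek affine functions $\varphi_K$ such that, across each interior side $e$ from $K$ to $K'$,
$$\varphi_{K'}-\varphi_K=f_e\,\mathbf n_K\cdot(x-z),\qquad z\in e.$$
Rotating (5.4) by a right angle shows that these increments sum to zero around each interior vertex. Since the disc is simply connected, the functions $\varphi_K$ exist. We normalize them to vanish on the exterior face.

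Put $\phi_K=q_K\psi_K+\varphi_K$. Adjacent polynomials agree at both endpoints of their common side. Hence all polynomials at a given vertex agree there. If $e$ is not a rod, then $q_K=q_{K'}$ by condition 1. In that case $\phi_{K'}-\phi_K$ is affine and vanishes on $e$, and its normal derivative is
$$f_e-q_Kc_{K,e}-q_{K'}c_{K',e}=\tau_e=0.$$
So $\phi_{K'}=\phi_K$, and the polynomials on the soft cells form a lift of $q$. ∎

## 6. Eigenvalue estimates

Throughout this section, the assumptions of Section 2 hold and the primal displacement variables are the vertex values.

### 6.1. Arbitrary coefficients

For a stiffness level $s>0$, let $S(s)=\{i:\mu_i\le s\}$. Let $Z(s)$ be the space of vectors that vanish on $S(s)$. Let $K(s)$ be the space of vectors $q$ such that

- $q$ is $S(s)$-trapped;
- $q_i=0$ whenever $\lambda_i\le s$;
- if $\chi=1$, then $q_i=q_j$ whenever $i\sim j$ and $\max\{\mu_i,\mu_j\}\le s(h/H)^2$.

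Then $Z(s)\subset K(s)$. Both families are right-continuous and decrease from $\mathbb R^N$ to $\{0\}$. Any two chains of subspaces have a common adapted basis. Hence there are a basis $q^1,\dots,q^N$ and numbers $0<s_k^-\le s_k^+$ with
$$Z(s)=\operatorname{span}\{q^k:s_k^->s\},\qquad K(s)=\operatorname{span}\{q^k:s_k^+>s\}.\tag{6.1}$$
The nonempty intervals $[s_k^-,s_k^+)$ form the *barcode* of the family $K(s)/Z(s)$. A bar records the levels at which a trapped pressure appears and is released. The bars are determined by the numbers $\dim(Z(s)\cap K(s'))$, so they do not depend on the basis.

Order the basis so that the ratios $\beta_k=s_k^-/s_k^+$ increase, and put $\beta_k=1$ for $k>N$.

**Theorem 6.1.** *For all admissible coefficients and every $k$,*
$$c_{\mathcal T}\,\beta_k\le\min\{1,\operatorname{eig}_k(M^{-1}G)\}\le C_{\mathcal T}\Big(1+\log\frac Hh\Big)\beta_k .$$
*The logarithm can be omitted if, for every $s$, any two members of $S(s)\cup\{0\}$ that share a vertex are also connected through edges within $S(s)\cup\{0\}$.*

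*Proof.* For a fixed partition, only finitely many pairs of chains can occur. We fix one adapted basis for each pair. All constants from linear algebra below then depend only on the partition.

The three terms of (4.1) control the three conditions defining $K(s)$, the first by Lemma 5.3. Therefore
$$\mathcal E(q)\ge c_{\mathcal T}s^{-1}\operatorname{dist}(q,K(s))^2\qquad\forall q\in\mathbb R^N.\tag{6.2}$$

Conversely, let $q\in K(s)$. For $j\notin S(s)$ we have $\|\epsilon(\mathbf v)\|_{\Omega_j}^2\le a(\mathbf v,\mathbf v)/s$. Lemma 5.2 on the soft cells and the Cauchy–Schwarz inequality on the stiff cells give $|q|_B^2\le C_{\mathcal T}L|q|^2/s$. In the other two terms of (4.1), every nonzero summand has a weight at most $C_{\mathcal T}/s$. Hence
$$\mathcal E(q)\le C_{\mathcal T}Ls^{-1}|q|^2\qquad\forall q\in K(s).\tag{6.3}$$

Write $q=\sum_ky_kq^k$. Use (6.2) with $s=s_k^+$, and apply (6.3) to $q^k$ with $s\uparrow s_k^+$. This gives
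$$c_{\mathcal T}\sum_k\frac{y_k^2}{s_k^+}\le\mathcal E(q)\le C_{\mathcal T}L\sum_k\frac{y_k^2}{s_k^+}.$$
The form $\|q\|_\mu^2$ satisfies (6.2) and (6.3) with $Z(s)$ in place of $K(s)$ and without $L$. So $\|q\|_\mu^2\simeq_{\mathcal T}\sum_ky_k^2/s_k^-$. The min-max principle and Theorem 4.3 prove the estimate.

Under the connectivity hypothesis, every trapped vector satisfies the second hypothesis of Lemma 5.2. This removes $L$ from (6.3). ∎

Under the connectivity hypothesis, the barcode is the usual one of the connected components of the sublevel sets of $\mu$. A component is released when it reaches $\Gamma_t$ or contains a cell with $\lambda_i\le s$. Without that hypothesis, the barcode also depends on the positions of the vertices.

**Corollary 6.2.** *Fix the partition and a numbering of its cells. The smallest eigenvalue of $M^{-1}G$ is bounded away from zero, uniformly in $h$ and in all admissible coefficients with $\mu_1\le\dots\le\mu_N$, if and only if, for each $m$, every $\{1,\dots,m\}$-trapped vector vanishes on $\{1,\dots,m\}$.*

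*Proof.* If the condition holds, then $K(s)=Z(s)$ for all $s$, so $\beta_1=1$.

Suppose that it fails for some $m$ and $q$. Take $\mu_i=1$ for $i\le m$, $\mu_i=(H/h)^2$ for $i>m$, and $\lambda_i=(H/h)^2\mu_i$. Then $q\notin Z(1)$, and $q\in K(s)$ for all $s<(H/h)^2$. By (6.1), $\beta_1\le(h/H)^2$. Hence $\sigma_1\to0$ as $h\to0$. ∎

For instance, the condition holds if every cell has an edge in $\Gamma_t$ or shares an edge with a cell of smaller index.

### 6.2. Two materials

We now close the logarithmic gap for two materials. After a common rescaling of the Lamé parameters, let
$$\mu_i=1\ \ (i\in S),\qquad \mu_i=1/\delta\ \ (i\notin S),\qquad \lambda_i=\mu_i/\gamma,\qquad 0<\delta,\gamma\le1.\tag{6.4}$$
Here $\gamma=(1-2\nu)/(2\nu)$, where $\nu$ is the common Poisson ratio.

A *body* is a maximal union of stiff cells connected through edges. It is *floating* if it has no edge in $\Gamma_d$. For a body $Y$, put
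$$F_Y(q,\mathbf v)=\sum_Eq_{i(E)}\int_E\mathbf v\cdot\mathbf n_Y,$$
where $E$ runs over the edges between $Y$ and a soft cell $i(E)\in S$. Among the vectors that vanish outside $S$, define three subspaces:

- $P_3$ consists of the $S$-trapped vectors;
- $P_2$ consists of those $q\in P_3$ that exert no net force or torque on any floating body, that is, $F_Y(q,\mathbf r)=0$ for every floating $Y$ and rigid motion $\mathbf r$;
- $P_1$ consists of the vectors with $q_i=q_j$ whenever $i,j\in S\cup\{0\}$ share a vertex.

For $q\in P_1$, summing (5.3) over a floating body gives $F_Y(q,\mathbf r)=0$. Thus $P_1\subset P_2\subset P_3$. Let $n_l=\dim P_l$.

**Theorem 6.3.** *Assume (6.4), that $\Gamma_t\neq\emptyset$, and that every soft cell meeting $\Gamma_t$ has an edge in it. Put $\delta_h=\min\{\delta L,\sqrt\delta\}$. Then*
$$\sigma_k\simeq_{\mathcal T}\begin{cases}\gamma+\delta,&k\le n_1,\\ \gamma+\delta+\chi(h/H)^2,&n_1<k\le n_2,\\ \gamma+\delta_h+\chi(h/H)^2,&n_2<k\le n_3,\\ 1,&k>n_3.\end{cases}$$

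*Proof.* All constants in this proof may depend on the partition.

*Step 1: restriction to $P_3$.* Since $\Gamma_t\ne\emptyset$, we have $\mathcal P(\{1,\dots,N\})=\{0\}$. Lemma 5.3 with $s=1$ and with $s=1/\delta$ gives
$$\operatorname{dist}(q,\mathcal P(S))^2+\delta|q|^2\le C|q|_B^2.\tag{6.5}$$
By Remark 4.4, applied to the orthogonal projection, we may restrict to $P_3$. There $\|q\|_\mu\simeq|q|$ and $b(\mathbf v,q)=\sum_YF_Y(q,\mathbf v)$. We shall prove that
$$|q|_B^2\simeq\delta|q|^2+\delta_h\operatorname{dist}(q,P_2)^2\qquad\forall q\in P_3.\tag{6.6}$$

*Step 2: the upper bound.* Let $a(\mathbf v,\mathbf v)=1$. Korn's inequality on $\Omega$ gives $\|\nabla\mathbf v\|\le C$. On each body it gives a rigid motion $\mathbf r_Y$, equal to zero unless $Y$ floats, with $\|\mathbf v-\mathbf r_Y\|_{H^1(Y)}\le C\delta^{1/2}$. Hence
$$\Big|b(\mathbf v,q)-\sum_YF_Y(q,\mathbf r_Y)\Big|\le C\delta^{1/2}|q|.$$
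This proves $|q|_B^2\le C\delta|q|^2$ on $P_2$. Lemma 5.2 gives $|q|_B^2\le C\delta L|q|^2$ on $P_3$. It remains to prove the bound with $\sqrt\delta$ on $P_3$.

Suppose that a family of rigid motions $(\mathbf r_Y)$ agrees at common vertices and vanishes at the vertices on $\Gamma_d$. It then extends to a field in $\mathbf U_0$, and Lemma 5.2, applied to the interpolant of that field, gives $\sum_YF_Y(q,\mathbf r_Y)=0$. For a general family, this sum is therefore bounded by $C|q|$ times the largest mismatch at a vertex. We show that the mismatches are $O(\delta^{1/4})$.

Near a vertex $z$ of a cell $\Omega_j\subset Y$, use the coordinates $x=z+R\,e^{-y}(\cos\vartheta,\sin\vartheta)$, with a small fixed $R$. They preserve the Dirichlet integral. Let $\mathbf m(y)$ be the angular mean of $\mathbf v$ in $\Omega$, or zero if $z\in\Gamma_d$. Let $\langle\cdot\rangle$ denote the mean over $0<y<T$ and over the angles of $\Omega_j$, where $T\ge1$. Then
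$$\mathbf r_Y(z)-\langle\mathbf m\rangle=\langle\mathbf r_Y(z)-\mathbf r_Y\rangle+\langle\mathbf r_Y-\mathbf v\rangle+\langle\mathbf v-\mathbf m\rangle.$$
The first term is $O(1/T)$, since $|\nabla\mathbf r_Y|\le C$. The second is $O(\sqrt{T\delta})$, by the trace inequality at $y=0$ and the Cauchy–Schwarz inequality in $y$. The third is $O(T^{-1/2})$, by the Poincaré or Friedrichs inequality in $\vartheta$. The vector $\langle\mathbf m\rangle$ is the same for all cells at $z$. Taking $T=\delta^{-1/2}$ gives the required bound on the mismatches. Splitting $q$ orthogonally along $P_2$ now proves the upper bound in (6.6).

*Step 3: the lower bound.* Fix a floating body $Y$ and a rigid motion $\mathbf r$ of unit norm. Put
$$T=\min\{L,\delta^{-1/2}\},\qquad \varepsilon=He^{-T}\ge h/e .$$
Let $\rho$, $d_1$ and $d_2$ be the distances to the set of vertices, to $Y$, and to the union of $\Gamma_d$ and the other bodies, respectively. The last two sets meet only at vertices, so $d_1+d_2\ge c\rho$. Define
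$$\zeta=\min\{1,T^{-1}\log_+(H/\rho)\},\qquad \mathbf v=\frac{d_2}{d_1+d_2}(1-\zeta)\,\mathbf r .$$
The field $\mathbf v$ vanishes where $\rho\le\varepsilon$, on $\Gamma_d$, and on the other bodies. Moreover,
$$|\nabla\mathbf v|\le\frac C{\rho+\varepsilon}\ \text{ in }\Omega,\qquad |\mathbf v-\mathbf r|+|\nabla(\mathbf v-\mathbf r)|\le\frac C{T(\rho+\varepsilon)}\ \text{ in }Y.$$
The weight $\rho+\varepsilon$ varies by a bounded factor on each fine element. So the piecewise linear interpolant $I_h\mathbf v$ satisfies the same bounds. Since $\int_\Omega(\rho+\varepsilon)^{-2}\le CT$, we obtain
$$\|\nabla I_h\mathbf v\|^2\le CT,\qquad\|I_h\mathbf v-\mathbf r\|^2_{H^1(Y)}\le C/T.$$

On each edge between $Y$ and a soft cell, add a bubble that restores the flux of $\mathbf r$. Its coefficient is $O(T^{-1/2})$, by the trace inequality. The resulting field $\mathbf v_h\in\mathbf V$ satisfies
$$b(\mathbf v_h,q)=F_Y(q,\mathbf r),\qquad a(\mathbf v_h,\mathbf v_h)\le C\Big(T+\frac1{\delta T}\Big)\le\frac C{\delta_h}.$$
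Hence $|q|_B^2\ge c\,\delta_h\operatorname{dist}(q,P_2)^2$. Together with (6.5), this proves (6.6).

*Step 4: conclusion.* In the last term of (4.1), the pairs containing a stiff cell contribute $O(\delta)|q|^2$. The sum over pairs of soft cells is a fixed form, and its kernel in $P_3$ is $P_1$ by the assumption at $\Gamma_t$. Thus, on $P_3$,
$$\mathcal E(q)\simeq(\gamma+\delta)|q|^2+\chi(h/H)^2\operatorname{dist}(q,P_1)^2+\delta_h\operatorname{dist}(q,P_2)^2 .$$
An orthonormal basis adapted to $P_1\subset P_2\subset P_3$ diagonalizes the right-hand side. Theorem 4.3 completes the proof. ∎

**Example 6.4 (four cross points on a circle).** Divide the unit square into $5\times5$ cells, with $\Gamma_t=\{x_1=0\}$. Make the four edge neighbors of the central cell stiff, and all other cells soft.

The outer soft cells are connected to $\Gamma_t$ through edges, so their lifts vanish. The lift of the central cell must then vanish at its four vertices. A polynomial with Hessian $qI$, $q\ne0$, can do so if and only if these vertices lie on a circle. A nonzero central pressure exerts a net force on each stiff cell, so $n_2=0$. For the square grid there is therefore exactly one small eigenvalue,
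$$\sigma_1\simeq_{\mathcal T}\gamma+\min\{\delta L,\sqrt\delta\}+\chi(h/H)^2 .$$
If one vertex of the central cell is moved slightly off the circle through the other three, then $\sigma_1\ge c_{\mathcal T}$ for all $\gamma$, $\delta$ and $h$.

For the square grid, $\beta_1=\max\{\gamma,\delta,\chi(h/H)^2\}$. So the logarithm in Theorem 6.1 cannot be removed in general. Letting the displaced vertex return to the circle, and using the continuity of the eigenvalues, shows that its constants cannot depend on shape regularity alone.

### 6.3. The checkerboard

**Theorem 6.5.** *Let $\Omega=(0,1)^2$ be divided into $n\times n$ squares, $n\ge3$, with $\Gamma_t=\{x_1=0\}$. Assume (6.4), with $S$ one color of the checkerboard, and let $N'=n(n-1)/2$. Then $\sigma_{N'+1}\ge c$ and*
$$c\,(\gamma+\delta+\chi kh^2)\le\sigma_k\le C\,(\gamma+\delta L+\chi kh^2),\qquad1\le k\le N',$$
*with constants independent of $n$.*

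*Proof.* The divergence maps the $H^1$ fields vanishing on $\Gamma_d$ onto $L^2(\Omega)$, with a bounded right inverse. Quasi-interpolation followed by a correction with the edge bubbles is $H^1$-stable and preserves all edge fluxes, as in [2]. Hence
$$|q|_B^2\ge c\,\delta\|q\|^2_{L^2(\Omega)}\qquad\forall q\in\mathbb R^N.\tag{6.7}$$
Let $P$ consist of the vectors supported on the $N'$ soft squares outside the first column. By (6.7), (2.3) and Remark 4.4, we may restrict to $P$, where $\|q\|_\mu^2\simeq H^2|q|^2$.

Every $q\in P$ has the lift
$$\phi_i=\tfrac12q_i\big(|x-z_i|^2-\tfrac1{2n^2}\big),$$
where $z_i$ is the center of $\Omega_i$. Indeed, $\phi_i$ vanishes at all four vertices of $\Omega_i$. Lemma 5.2 now gives $|q|_B^2\le C\delta LH^2|q|^2$. Let $\mathcal L(q)$ be the sum of $(q_i-q_j)^2$ over diagonally adjacent soft squares. On $P$ we obtain
$$c\big[(\gamma+\delta)H^2|q|^2+\chi h^2\mathcal L(q)\big]\le\mathcal E(q)\le C\big[(\gamma+\delta L)H^2|q|^2+\chi h^2\mathcal L(q)\big].$$

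It remains to show that the $k$th eigenvalue of $\mathcal L$ on $P$ is equivalent to $k/n^2$. Compare $\mathcal L$ with the nearest-neighbor graph Laplacian of the full $n\times n$ grid, with zero values in the first column. In one direction, restrict a grid function to the soft squares. In the other, give each stiff square the value of a soft vertical neighbor. Each difference that occurs is a sum of at most two differences of the other form, so both maps satisfy the hypotheses of Lemma 3.1 with an absolute constant. The grid eigenvalues are
$$4\sin^2\frac{(2l-1)\pi}{2(2n-1)}+4\sin^2\frac{m\pi}{2n}\simeq\frac{l^2+m^2}{n^2},\qquad 1\le l<n,\quad0\le m<n.$$
The $k$th smallest is equivalent to $k/n^2$. All eigenvalues of both forms are at most $8$, so the truncation in Lemma 3.1 is harmless. Since $H\simeq1/n$, Theorem 4.3 gives the result. ∎

In particular, if $\chi=1$ and $\gamma+\delta L\le h^2$, then $\sigma_k\simeq kh^2$ for $k\le N'$. This is the low spectrum of an unpreconditioned Laplacian on the fine mesh. Adding edge averages improves it only to $khH$.

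## 7. Comparison with the published experiments

We report no new computations, and compare instead with the tables of [5], taking their primal variables to be the default vertex values.

In the homogeneous clamped test, the barcode has the single bar $[\mu,\lambda)$. Theorem 6.1 gives exactly one small eigenvalue, of order $\gamma$. For continuous total pressure, the values in [5, Table 5] at $\nu=0.49$, $0.499$ and $0.49999$ are $1.53\gamma$, $1.59\gamma$ and $1.59\gamma$.

The checkerboard test has $n=12$, $h=1/192$ and $\gamma=1/49$. At high contrast, Theorem 6.5 gives $66$ eigenvalues of order $\gamma$. The plateau $0.0296$ in [5, Table 4] equals $1.45\gamma$, which is consistent with its being set by the compressibility. Replacing $\nu=0.49$ by $0.49999$ at $\delta=10^{-7}$ lowers the quantity $\gamma+\delta+h^2$ by a factor of more than $400$.

The constant in [5, Theorem 5.7] is stated to be independent of $N$, $H$ and $h$. For fixed materials, our results do not conflict with that statement. They show that the constant cannot also be uniform in the jumps and the Poisson ratio together.

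## 8. Conclusion

In the planar setting of Section 2 with vertex constraints, the small eigenvalues of the block BDDC/FETI-DP method correspond to pressures that admit a lift by paraboloids. On a fixed partition, their sizes are given by a barcode up to one logarithm, and their orders are exact for the two-material patterns of Theorem 6.3. The checkerboard is an unfavorable pattern because every square is inscribed in a circle, so every soft square away from the traction boundary traps its own pressure. We have not estimated the largest eigenvalue from above. We have also not treated three dimensions, where stiff bodies can be joined along edges as well as at vertices.
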